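\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\p{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\rd}{\,{\rm d}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\subjclass[2010]{93B05, 93B52, 93B60, 35B27, 35L51}
\keywords{hyperbolic systems, control, feedback gain, homogenization, quasimomentum}

\title[Feedback gain and uniform control]{Feedback gain and uniform control of a one-dimensional hyperbolic system with an oscillating coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

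\begin{document}

\begin{abstract}
We consider $n$ symmetrically coupled wave equations on an interval, with a common non-constant $\eps$-periodic $W^{2,\infty}$ coefficient and one scalar boundary control. We ask how large a time-independent linear interior feedback must be, in operator norm, if all data in $L^2\times H^{-1}$ are to be driven to rest in time $T$ at a cost that stays bounded as $\eps\to0$. Call a feedback elastic if it depends only on the displacement and keeps the spatial operator self-adjoint and positive. For elastic feedbacks, possibly nonlocal, and for $T$ larger than $2n$ times the travel time, we find the exact threshold $\Gamma(T)/\eps$. Above it the cost can be kept bounded, and below it the cost is at least exponential in $1/\eps$. The constant $\Gamma(T)$ is explicit in terms of the Bloch quasimomentum and decays like $T^{-2}$. For large $T$, no bounded feedback, dissipative or not, lowers the threshold by more than a constant factor. Finally, if $T$ exceeds $2n$ times the homogenized travel time, then nearly optimal feedbacks can preserve the homogenized wave speed, and the minimal norm controls converge strongly.
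\end{abstract}

\maketitle

\section{Introduction}

A periodic medium carries waves of arbitrarily small group velocity. Their wavelength is comparable to the period $\eps$, and they stay away from the boundary for a long time. As a result, the cost of controlling a string with a rapidly oscillating coefficient from one end is unbounded as $\eps\to0$.

Two remedies are known. One can control only a spectral projection of the state, as in Castro \cite{C}. Alternatively, one can keep the whole state and add an interior feedback, as proposed by Pedregal and Periago \cite{PP}. Jena and Sufian \cite{JS} recently took up both approaches for a coupled system with a single control. The feedback in \cite{PP,JS} has a coefficient of size $1/\eps$ however long the control time is. It also acts on every component at every point, and it changes the wave speed of the limit equation. This suggests the following question: \emph{what is the weakest feedback that restores uniform controllability?} In this article we answer it exactly for feedbacks that derive from a positive potential energy. For general feedbacks and large control times, we answer it up to a constant factor.

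\subsection{Problem}
Let $n\geq1$. We assume the following throughout.
\begin{itemize}
\item[(H1)] The function $a\in W^{2,\infty}(\mb R)$ is positive, $1$-periodic and not constant.
\item[(H2)] The matrix $A\in M_{n\times n}(\mb R)$ is symmetric, and $b\in\mb R^n\setminus\{0\}$.
\end{itemize}
For $\eps\in(0,1)$, put $a^\eps(x)=a(x/\eps)$ and $\mc L^\eps=\p_x(a^\eps\p_x)I_{n\times n}$, with Dirichlet conditions. Set
\[
H=L^2(0,1;\mb C^n),\qquad V=H_0^1(0,1;\mb C^n),\qquad X=H\times V',\qquad \Omega=(-\mc L^\eps)^{1/2}.
\]
We write $\|\cdot\|$ for the norm of $H$. On $V$ and $V'$ we use the norms $\|\Omega w\|$ and $\|\Omega^{-1}w\|$, which are equivalent to the usual ones uniformly in $\eps$. Consider the system
\begin{equation}\label{sys}
\begin{dcases}
\p_{tt}u^\eps-\mc L^\eps u^\eps+Au^\eps=F(u^\eps,\p_tu^\eps), &(t,x)\in(0,T)\times(0,1),\\
u^\eps(t,0)=0,\quad u^\eps(t,1)=bf(t), &t\in(0,T),\\
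u^\eps(0,x)=u^0(x),\quad \p_tu^\eps(0,x)=u^1(x), &x\in(0,1).
\end{dcases}
\end{equation}

\begin{defn}
A \emph{feedback} is a bounded linear operator $F:X\to V'$, independent of time. Its \emph{gain} is its norm $\|F\|$. The \emph{cost} $K_\eps(T,F)\in(0,\infty]$ is the least $K$ such that every $(u^0,u^1)\in X$ has a control $f\in L^2(0,T)$ with
\[
u^\eps(T)=\p_tu^\eps(T)=0,\qquad \|f\|_{L^2(0,T)}\leq K\|(u^0,u^1)\|_X.
\]
\end{defn}

For fixed $\eps$, the Dirichlet control is admissible for the wave group on $X$, and admissibility survives bounded perturbations; see \cite{TW}. Hence \eqref{sys} has a unique solution with state in $C([0,T];X)$.

\begin{defn}
A feedback is \emph{elastic} if $F(u,v)=Pu$, where $P:H\to V'$ is real and symmetric on $V$, and the operator $\mc M=-\mc L^\eps+A-P$ is positive definite.
\end{defn}

By symmetry, such a $P$ also maps $V$ to $H$ with norm $\|F\|$. Thus $\mc M$ is self-adjoint on $D(\Omega^2)$ and has compact resolvent.

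The answer involves the Bloch spectrum of $a$. Let $\Delta(\sigma)$ be half the trace of the monodromy matrix of
\begin{equation}\label{hill}
-(a(y)\phi')'=\sigma^2\phi .
\end{equation}
The \emph{quasimomentum} $\kappa$ is the continuous nondecreasing function on $[0,\infty)$ which vanishes at $0$, satisfies $\cos\kappa=\Delta$ where $|\Delta|\leq1$, and is locally constant where $|\Delta|>1$. We write $\kappa[\alpha,\beta]=\kappa(\beta)-\kappa(\alpha)$ and
\[
\ell=\int_0^1\frac{\rd y}{\sqrt{a(y)}},\qquad a^0=\Big(\int_0^1\frac{\rd y}{a(y)}\Big)^{-1},\qquad d_*=\sup\{|\Delta'(\sigma)|:\sigma\geq0,\ |\Delta(\sigma)|=1\}.
\]
Note that $\ell<1/\sqrt{a^0}$. For $g\geq0$, let
\[
p_g(\sigma)=\sqrt{\sigma^2+g\sigma},\qquad q_g(\sigma)=\sqrt{(\sigma^2-g\sigma)_+},
\]
and define, with $\inf\emptyset=\infty$,
\begin{equation}\label{Gamma}
\Gamma(T)=\inf\Big\{g\geq0:\ \frac{2n}{T}\,\kappa[\alpha,\beta]\leq p_g(\beta)-q_g(\alpha)\ \text{ for all }0\leq\alpha\leq\beta\Big\}.
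\end{equation}

\begin{rem}
Formula \eqref{Gamma} can be read as follows. The interval $[\alpha/\eps,\beta/\eps]$ contains about $n\kappa[\alpha,\beta]/(\pi\eps)$ frequencies of the system. An elastic feedback of gain $g/\eps$ can spread them over $[q_g(\alpha)/\eps,p_g(\beta)/\eps]$, but no further. A scalar control acting for time $T$ can handle $T/(2\pi)$ frequencies per unit length.
\end{rem}

Our main results are the following.

\begin{theorem}[Controllability]\label{thm_main}
Assume (H1) and (H2), and let $T>0$.
\begin{itemize}
\item[(i)] Let $T>2n\ell$ and $g>\Gamma(T)$. There is $C>0$ such that, for every sufficiently small $\eps$, some elastic feedback $F^\eps$ satisfies
\[
\|F^\eps\|\leq g/\eps,\qquad K_\eps(T,F^\eps)\leq C.
\]
\item[(ii)] Let $0\leq g<\Gamma(T)$. There is $c>0$ such that, for every sufficiently small $\eps$, every elastic feedback with $\|F\|\leq g/\eps$ satisfies
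\[
K_\eps(T,F)\geq e^{c/\eps}.
\]
\item[(iii)] The number $\Gamma(T)$ is positive, and it is finite if and only if $T\geq2n\ell$. Moreover, $0<d_*<\infty$ and
\[
\lim_{T\to\infty}T^2\,\Gamma(T)=2n^2d_*.
\]
\end{itemize}
\end{theorem}

One might hope to do better with damping, or with a non-symmetric feedback that pushes energy towards the controlled end. The next result shows that the order $1/(\eps T^2)$ cannot be improved in this way.

\begin{theorem}[Arbitrary feedback]\label{thm_general}
Assume (H1) and (H2). There is $c_0>0$, depending only on $a$ and $n$, with the following property. For each $T\geq1$ there is $\eps_0>0$ such that, for all $\eps<\eps_0$ and all feedbacks $F$,
\[
\|F\|\leq\frac{c_0}{\eps T^2}\quad\Longrightarrow\quad K_\eps(T,F)\geq\exp\Big(\frac{c_0}{\eps T}\Big).
\]
\end{theorem}

Although the gain must blow up, the feedback need not disturb the homogenized operator. By the \emph{homogenized system} with feedback $F^0$ we mean \eqref{sys} with $a^\eps$ replaced by $a^0$ and $F$ by $F^0$. An elastic feedback $F^0(u,v)=P^0u$ for this system is called \emph{modal} if there are matrices $P_k$ such that $P^0(v\sin k\pi x)=(P_kv)\sin k\pi x$ for all $k\geq1$ and $v\in\mb C^n$. Let $\Pi_{[D/\eps]}$ be the orthogonal projection onto the first $[D/\eps]$ eigenspaces of $-\mc L^\eps$.

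\begin{theorem}[Homogenization]\label{thm_hom}
Assume (H1) and (H2). Let $T>2n/\sqrt{a^0}$ and $g>\Gamma(T)$. Let $F^0$ be any modal feedback for which the homogenized system is null controllable on $X$ in time $T$. Such an $F^0$ always exists, and if $n=1$ and $A=0$ one may take $F^0=0$. Then the feedbacks $F^\eps$ in Theorem \ref{thm_main}(i) can be chosen so that, for every fixed $(u^0,u^1)\in X$ and every $D\in(0,1/2)$,
\[
f^\eps\to f^0\ \text{ in }L^2(0,T),\qquad \Pi_{[D/\eps]}u^\eps\to u\ \text{ in }C([0,T];H).
\]
Here $f^\eps$ and $f^0$ are the minimal norm null controls of \eqref{sys} and of the homogenized system, and $u^\eps$ and $u$ are the corresponding solutions.
\end{theorem}

We also show that an elastic feedback with gain polynomial in $1/\eps$ can give a bounded cost only if it acts on every component in every subinterval; see Proposition \ref{prop_support}. In particular, for $n\geq2$ it cannot act through the vector $b$ alone, even under the Kalman condition.

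\begin{rem}
The feedbacks that we construct are nonlocal in space. The lower bounds apply to local and nonlocal feedbacks alike. We do not treat the borderline case $g=\Gamma(T)$, and we do not find the exact constant for non-elastic feedbacks. The uniform bound in Theorem \ref{thm_main}(i) concerns the control; we claim none for the high frequencies of the controlled trajectory at intermediate times.
\end{rem}

\subsection{Discussion}
The failure of uniform controllability in periodic media was discovered by Avellaneda, Bardos and Rauch \cite{ABR}. Uniform control of low and high frequency projections in one dimension was proved in \cite{C}, using the spectral analysis of Castro and Zuazua \cite{CZ1,CZ2}. In higher dimensions, low frequency results were obtained by Lin and Shen \cite{LS}, and the range of frequencies was recently enlarged in \cite{GWW,HZ}. These uniform results all exclude part of the spectrum. The role of vanishing group velocity is also familiar from numerical schemes; see \cite{Z}.

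The closest earlier work is \cite{PP}, together with \cite[Section 4]{JS}. In our notation the feedback of \cite{JS} is $-\frac12(\p_xa^\eps)\p_xu$, and a change of variables then gives constant coefficients. Its norm is of order $\eps^{-1}$ from $V$ to $H$ and of order $\eps^{-2}$ from $H$ to $V'$, independently of $T$. The resulting limit speed is $1/\ell$ instead of $\sqrt{a^0}$. For the feedbacks constructed here, both norms are at most $g/\eps$, with $g$ of order $T^{-2}$. We know of no earlier lower bound on the gain in this problem, even for $n=1$.

For $n\geq2$, the existence of a feedback with bounded cost also requires a new proof. Without feedback, the frequencies come in groups of $n$ whose diameters tend to zero. For this reason, the constant coefficient result of Avdonin and de Teresa \cite{AT} is set in a smoother space than $X$. The Ingham--Beurling inequality is quoted in \cite[Lemma 2.4]{JS} without its separation hypothesis, and Theorems 1.5 and 4.1 of \cite{JS} do not hold as stated for $n\geq2$; see Remark \ref{rem_pairs}. We use no result of \cite{JS}. Our feedback separates these groups, which is why no Kalman condition appears in (H2).

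The tools in the proofs are classical. Lemma \ref{lem_crowd} is a quantitative form of Landau's necessary density condition \cite{L}. The eigenvalue count in Section \ref{sec_general} is in the spirit of the comparison theorems of Markus and Matsaev \cite{MM}. For the link between eigenvalue clustering and large control cost in finite dimensions, see Olshevsky \cite{O}.

\subsection{Outline}
Section \ref{sec_spec} contains the spectral estimates and the proof of Theorem \ref{thm_main}(iii). In Section \ref{sec_elastic} we prove parts (i) and (ii). Section \ref{sec_hom} treats the homogenization limit, and Section \ref{sec_general} treats arbitrary feedbacks. The positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, never depend on $\eps$ or on a spectral index.

\section{Spectral estimates and the threshold}\label{sec_spec}

Let $(\omega_k^2,\varphi_k)_{k\geq1}$ be the Dirichlet eigenpairs of $-\p_x(a^\eps\p_x)$ on $(0,1)$, with $0<\omega_1<\omega_2<\cdots$ and $\varphi_k$ real and normalised in $L^2$. By the min-max principle, $\omega_k\asymp k$.

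We recall the following facts from Floquet theory \cite[Chapters 2 and 3]{E}. The set $\{\sigma\geq0:|\Delta(\sigma)|\leq1\}$ is the union of the \emph{bands} $[\xi_{j-1}^+,\xi_j^-]$, $j\geq1$, where
\[
0=\xi_0^+<\xi_1^-\leq\xi_1^+<\xi_2^-\leq\xi_2^+<\cdots .
\]
On the $j$-th band, $\Delta$ runs from $(-1)^{j-1}$ to $(-1)^j$, and $\Delta'\neq0$ in the interior. For an \emph{edge} $\xi=\xi_j^\pm$, put $d_\xi=|\Delta'(\xi)|$. Then $d_0=0$. For $j\geq1$, we have $d_{\xi_j^\pm}>0$ if and only if the $j$-th gap is open, that is, $\xi_j^-<\xi_j^+$. The Dirichlet problem for \eqref{hill} on any interval of length one has exactly one frequency $\sigma$ in each $[\xi_j^-,\xi_j^+]$, $j\geq1$, and no other positive frequency.

Let $s_j$ be the zero of $\Delta$ in the $j$-th band, so that $\kappa(s_j)=(j-\frac12)\pi$. It cuts the band into two \emph{half bands}, each containing one edge.

At least one gap is open. Indeed, the Liouville transformation turns \eqref{hill} into Hill's equation with the bounded periodic potential $h''/h$, where $h=a^{1/4}$ is regarded as a function of $\int a^{-1/2}\rd y$. Borg's theorem \cite{B} says that a potential with no open gap is constant. Integrating $h''=\text{const}\cdot h$ over a period then shows that the constant is zero. So $h$ would be constant, contrary to (H1). We fix an open gap and denote its right endpoint by $\xi_*$.

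For $Y=(\phi,a\phi'/\sigma)$, equation \eqref{hill} becomes
\begin{equation}\label{first}
Y'=\sigma\begin{pmatrix}0&1/a\\-1&0\end{pmatrix}Y .
\end{equation}
The quantity $E=|Y_1|^2+|Y_2|^2/a$ satisfies $|E'|\leq C(1+|\operatorname{Im}\sigma|)E$. Hence transfer matrices over distances at most one are uniformly bounded on the strip $|\operatorname{Im}\sigma|\leq1$. By Cauchy's estimates, their $\sigma$-derivatives are bounded on $\mb R$. In particular, $\Delta'$ and $\Delta''$ are bounded on $\mb R$, and $0<d_*<\infty$. Expanding \eqref{first} in powers of $\sigma$ also gives
\begin{equation}\label{small}
\Delta(\sigma)=1-\frac{\sigma^2}{2a^0}+O(\sigma^4).
\end{equation}
If $M$ is a monodromy matrix of \eqref{first}, $\sigma$ is interior to a band and $r\in\mb Z$, then
\begin{equation}\label{power}
M^r=\cos(r\kappa)I+\frac{\sin r\kappa}{\sin\kappa}\,(M-\Delta I).
\end{equation}

\begin{lemma}\label{lem_count}
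We have $\kappa(\sigma)=\ell\sigma+O(1)$. Moreover, let $J\subset(0,1)$ be an open interval and let $I\subset[0,\infty)$ be an interval with endpoints $\alpha\leq\beta$. The number of Dirichlet frequencies $\omega$ of $-\p_x(a^\eps\p_x)$ on $J$ with $\eps\omega\in I$ is
\[
\frac{|J|}{\pi\eps}\,\kappa[\alpha,\beta]+O(1+\beta-\alpha).
\]
\end{lemma}

\begin{proof}
First consider \eqref{hill} on an interval of integer length $r$. Its Dirichlet frequencies are the positive zeros of $(M^r)_{12}=U_{r-1}(\Delta)M_{12}$, where $U_{r-1}$ is the Chebyshev polynomial of the second kind. So there is exactly one frequency for each of the values $\kappa=\pi/r,2\pi/r,\dots$. The number of frequencies up to $\sigma$ is therefore $r\kappa(\sigma)/\pi+O(1)$.

Next consider an interval $J'$ of length at most one. The Pr\"ufer angle $\psi$, defined by $\tan\psi=\sigma\phi/(\sqrt a\,\phi')$, satisfies $\psi'=\sigma a^{-1/2}+\frac{a'}{4a}\sin2\psi$. So the number of frequencies up to $\sigma$ is $\frac\sigma\pi\int_{J'}a^{-1/2}+O(1)$. Comparing the two counts on one period gives the first assertion.

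Finally, cut $J/\eps$ into an interval of length $[|J|/\eps]$ and a remainder $J'$. The extra Dirichlet condition changes the counting function by at most one. Adding the two counts and subtracting their values at $\alpha$ and $\beta$ proves the second assertion.
\end{proof}

\begin{lemma}\label{lem_kappa}
In the interior of a half band with edge $\xi$, put $\theta=|\kappa(\sigma)-\kappa(\xi)|$. Then, uniformly over all half bands,
\begin{equation}\label{slow}
\Big|\kappa'(\sigma)^2-\frac{d_\xi^2}{\sin^2\theta}\Big|\leq C.
\end{equation}
If $d_\xi>0$, then $\theta\sim\sqrt{2d_\xi|\sigma-\xi|}$ as $\sigma\to\xi$. Furthermore,
\begin{gather}
|\kappa(\sigma)-\ell\sigma|\leq C\min(1,\sigma),\label{linear}\\
\kappa[\alpha,\beta]\leq C\big(\sqrt{\beta-\alpha}+\beta-\alpha\big),\qquad \kappa[\xi_*,\xi_*+\delta]\geq c\sqrt\delta\quad(0<\delta\leq1).\label{holder}
\end{gather}
\end{lemma}

\begin{proof}
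Since $\Delta$ is monotone between $\xi$ and $\sigma$,
\[
|\Delta'(\sigma)^2-d_\xi^2|=\Big|2\int_\xi^\sigma\Delta'\Delta''\Big|\leq2\|\Delta''\|_\infty(1-|\Delta(\sigma)|)\leq C\sin^2\theta .
\]
As $|\Delta'|=\kappa'\sin\theta$, this proves \eqref{slow}. The behaviour at the edge follows from $1-\cos\theta\sim d_\xi|\sigma-\xi|$, and it gives the second part of \eqref{holder}. Since $d_0=0$, the derivative $\kappa'$ is bounded on $(0,s_1)$. Together with Lemma \ref{lem_count}, this gives \eqref{linear}. Finally, \eqref{slow} implies $1/\kappa'\geq c\operatorname{dist}(\kappa,\pi\mb Z)$ on the bands. Integrating with respect to $\kappa$, we get $\beta-\alpha\geq c\min(\kappa[\alpha,\beta],\kappa[\alpha,\beta]^2)$, which is the first part of \eqref{holder}.
\end{proof}

We call the index $k$ \emph{good} if $\eps\omega_k\leq s_1$ or $|\Delta(\eps\omega_k)|\leq1/2$. For $\eps k$ small, the next estimate goes back to \cite{C}.

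\begin{lemma}\label{lem_good}
If $k$ is good, then $|a^\eps(1)\varphi_k'(1)|\asymp\omega_k$.
\end{lemma}

\begin{proof}
Let $\sigma=\eps\omega_k$, and let $M$ be the monodromy matrix based at $1/\eps$. If $|\Delta(\sigma)|\leq1/2$, then \eqref{power} bounds $M^r$ uniformly in $r\in\mb Z$. The same is true if $\sigma\leq s_1$, because then $M-\Delta I=O(\sigma)$, while $\sin\kappa\geq c\sigma$ by \eqref{small}. Thus every solution of \eqref{first} satisfies $|Y(y)|\asymp|Y(1/\eps)|$ for all $y$. Apply this to $Y(x/\eps)=(\varphi_k(x),a^\eps(x)\varphi_k'(x)/\omega_k)$, for which $\int_0^1|Y(x/\eps)|^2\rd x\asymp1$.
\end{proof}

From now on we write $\tau=2n/T$.

\begin{proof}[Proof of Theorem \ref{thm_main}(iii)]
The right side of the inequality in \eqref{Gamma} is continuous and nondecreasing in $g$, and it equals $\beta-\alpha$ at $g=0$. By \eqref{holder}, $\tau\kappa[\xi_*,\xi_*+\delta]>\delta$ for small $\delta$. Hence $\Gamma(T)>0$.

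If $\tau\ell>1$, then for any $g$ the inequality fails with $\alpha=0$ and $\beta$ large. If $\tau\ell\leq1$, then \eqref{linear} gives $\tau\kappa[\alpha,\beta]\leq\beta-\alpha+C\min(1,\beta)$. On the other hand,
\[
p_g(\beta)-q_g(\alpha)\geq\beta-\alpha+(\sqrt{1+g}-1)\min(1,\beta).
\]
So $\Gamma(T)$ is finite exactly when $\tau\ell\leq1$.

Now let $\tau\to0$ and $g=\lambda\tau^2$, with $\lambda>0$ fixed. The constants below do not depend on $\tau$. Uniformly in $s_1\leq\alpha\leq\beta$,
\begin{equation}\label{pq}
p_g(\beta)-q_g(\alpha)=\beta-\alpha+\lambda\tau^2+O(\tau^4).
\end{equation}
Define the \emph{excess} of $[\alpha,\beta]$ as
\[
\tau\kappa[\alpha,\beta]-(\beta-\alpha)=\int_\alpha^\beta(\tau\kappa'-1)\rd\sigma .
\]

Suppose that $\lambda<d_*/2$, and choose an edge with $d_\xi>2\lambda$. Consider the interval of length $d_\xi\tau^2/2$ that lies in the band and has $\xi$ as an endpoint. By Lemma \ref{lem_kappa}, its excess is $(1+o(1))d_\xi\tau^2/2$. By \eqref{pq}, the inequality in \eqref{Gamma} fails for small $\tau$.

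Suppose that $\lambda>d_*/2$. Only intervals of positive excess need to be checked, and by \eqref{holder} they have length $O(\tau^2)$. At a point of a half band where $\tau\kappa'>1$, estimate \eqref{slow} gives $(1-C\tau^2)\kappa'^2\leq d_\xi^2/\sin^2\theta$. At such a point, therefore,
\[
d_\xi>0,\qquad\theta\leq C\tau,\qquad 1/\kappa'\geq(1-C\tau^2)\,\theta/d_\xi .
\]
It follows that, on the whole half band,
\begin{equation}\label{excess}
\int(\tau\kappa'-1)_+\rd\sigma=\int(\tau-1/\kappa')_+\rd\theta\leq(1+C\tau^2)\frac{d_\xi\tau^2}{2}.
\end{equation}
An interval of positive excess contains a point with $\tau\kappa'>1$. That point is not in $[0,s_1]$, and $|\Delta|\geq1-C\tau^2$ there. Since $\Delta$ is Lipschitz, the interval lies in $(s_j,s_{j+1})$ for some $j\geq1$.

If the interval meets only one half band, then \eqref{excess} bounds its excess by $(1+C\tau^2)d_*\tau^2/2$. If it meets two, then $\xi_j^+-\xi_j^-=O(\tau^2)$. As $\Delta'$ vanishes somewhere in $[\xi_j^-,\xi_j^+]$, we get $d_{\xi_j^\pm}=O(\tau^2)$, and the excess is $O(\tau^4)$. In both cases \eqref{pq} shows that the inequality in \eqref{Gamma} holds for small $\tau$. Thus $\Gamma(T)/\tau^2\to d_*/2$, as claimed.
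\end{proof}

\section{Controllability with an elastic feedback}\label{sec_elastic}

For $w\in D(\Omega^2)$, define the boundary trace $\mc Cw=\langle a^\eps(1)\p_xw(1),b\rangle$. The one-dimensional Sobolev inequality, applied to $a^\eps\p_xw$, gives
\begin{equation}\label{trace}
|\mc Cw|\leq C\|\Omega^2w\|.
\end{equation}
Let $F$ be elastic, and let $(\Psi_m)_{m\geq1}$ be a real orthonormal basis of $H$ with $\mc M\Psi_m=\nu_m^2\Psi_m$ and $\nu_m>0$. Testing \eqref{sys} against $\Psi_m$, we find that $u_m=\langle u^\eps,\Psi_m\rangle$ solves
\begin{equation}\label{ode}
u_m''+\nu_m^2u_m=-(\mc C\Psi_m)f.
\end{equation}
Put $u_m^0=\langle u^0,\Psi_m\rangle$ and $u_m^1=\langle u^1,\Psi_m\rangle$. Then $f$ is a null control if and only if
\begin{equation}\label{moment}
(\mc C\Psi_m)\int_0^Tf(t)e^{\mp i\nu_mt}\rd t=u_m^1\pm i\nu_mu_m^0,\qquad m\geq1 .
\end{equation}
We solve these equations with the theorem of Ingham and Beurling; see \cite{I,BKL}.

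\begin{lemma}\label{lem_IB}
Let $(\lambda_m)$ be real numbers with mutual distances at least $\eta>0$. Suppose that every interval $I$ contains at most $|I|/\gamma+C_0$ of them. If $T>2\pi/\gamma$, then
\[
\int_0^T\Big|\sum_mc_me^{i\lambda_mt}\Big|^2\rd t\asymp\sum_m|c_m|^2,
\]
with constants depending only on $T,\gamma,\eta,C_0$. Consequently, for each $y\in\ell^2$ the equations $\int_0^Tfe^{-i\lambda_mt}\rd t=y_m$ have a solution with $\|f\|_{L^2}\leq C\|y\|_{\ell^2}$.
\end{lemma}

The uniformity of the constants follows from the statement for a single sequence. If it failed, we could translate finite counterexamples far apart and obtain one sequence that satisfies the hypotheses but not the conclusion.

\begin{rem}\label{rem_pairs}
Let $n\geq2$ and $F=0$. Take orthonormal eigenvectors $v_1,v_2$ of $A$, with eigenvalues $\theta_1,\theta_2$ and $\langle v_j,b\rangle\neq0$, as under the hypotheses of \cite{JS}. For a large good index $k$, the frequencies $(\omega_k^2+\theta_j)^{1/2}$ of the modes $\varphi_kv_j$ differ by $O(1/k)$. For the datum $(\varphi_kv_1,0)$, equations \eqref{moment} and Lemma \ref{lem_good} require the Fourier transform of $f$ to have modulus at least $c$ at the first frequency and to vanish at the second. Hence $\|f\|_{L^2}\geq ck$. So the cost of controlling the first $[D/\eps]$ eigenspaces is unbounded in the norm of $X$. The same computation shows that the constant coefficient system is not null controllable on $X$.
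\end{rem}

The next lemma says that too many frequencies in one interval force an exponentially large cost.

\begin{lemma}\label{lem_crowd}
Given $T,\delta>0$, there are $c,W_0>0$ such that the following holds for every $\eps$ and every elastic feedback $F$. If an interval $I\subset[0,R]$ with $|I|\geq W_0$ contains at least $(1+\delta)T|I|/(2\pi)$ of the $\nu_m$, counted with multiplicity, then
\[
K_\eps(T,F)\geq\frac{e^{c|I|}}{1+R^2+\|F\|^2}.
\]
\end{lemma}

\begin{proof}
Write $|I|=2W$. Select a set $\mc I$ of $\lceil(1+\delta)TW/\pi\rceil$ indices with $\nu_m\in I$. Fix $\rho>1$ with $\rho^2<1+\delta$, and put $\eta=(\rho-1)T/2$ and $r=[\eta(\rho-1)W/4]$. We may assume $r\geq2$.

Let $\chi$ be the indicator function of $[-\eta/2,T+\eta/2]$, convolved $r$ times with the uniform probability density on $[-\eta/(2r),\eta/(2r)]$. Then $\chi=1$ on $[0,T]$, and $\chi$ is supported in $[-\eta,T+\eta]$, an interval of length $\rho T$. Moreover,
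\[
|\widehat\chi(\lambda)|\leq\rho T\Big(\frac{2r}{\eta|\lambda|}\Big)^r\leq C2^{-r}\frac{W^2}{\lambda^2}\qquad\text{for }|\lambda|\geq(\rho-1)W.
\]
For $|\nu|\leq W$, expand $\chi(t)e^{i\nu t}$ in a Fourier series on $[-\eta,T+\eta]$. The terms with frequency outside $[-\rho W,\rho W]$ add up to $O(W2^{-r})$. The remaining terms lie in a space that does not depend on $\nu$. Its dimension is at most $\rho^2TW/\pi+1$, which is less than $\#\mc I$ for large $W$. After translating $I$ to $[-W,W]$, we obtain a unit vector $(x_m)_{m\in\mc I}$ with
\begin{equation}\label{tiny}
\sup_{0\leq t\leq T}\Big|\sum_{m\in\mc I}x_me^{i\nu_mt}\Big|\leq Ce^{-cW}.
\end{equation}

We may assume that the cost is finite, so that every $\mc C\Psi_m\neq0$ by \eqref{moment}. Take $u^0=0$ and $u^1=\sum_{\mc I}(x_m/\mc C\Psi_m)\Psi_m$. Multiply \eqref{moment}, with the upper sign, by $\overline{u_m^1}$ and sum over $\mc I$. By \eqref{tiny},
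\[
\|u^1\|^2\leq Ce^{-cW}\|f\|_{L^2}\leq Ce^{-cW}K_\eps(T,F)\|u^1\|.
\]
Also $\|u^1\|\geq1/\max_{\mc I}|\mc C\Psi_m|$, so it remains to bound the traces. The eigenvalue equation gives $\|\Omega^2\Psi_m\|\leq R^2+C+\|F\|\,\|\Omega^2\Psi_m\|^{1/2}$. By \eqref{trace}, $|\mc C\Psi_m|\leq C(1+R^2+\|F\|^2)$, and the lemma follows.
\end{proof}

List the eigenvalues of $\Omega$ with multiplicity as $\mu_m=\omega_{\lceil m/n\rceil}$, and put $\sigma_m=\eps\mu_m$. Note that $\mu_m\asymp m$.

\begin{proof}[Proof of Theorem \ref{thm_main}(ii)]
Fix $g<g_1<\Gamma(T)$, and write $p=p_{g_1}$ and $q=q_{g_1}$. For small $\eps$, the operator $A-P$ has norm at most $g_1/\eps$ both from $V$ to $H$ and from $H$ to $V'$. By interpolation, $\|\Omega^{-1/2}(A-P)\Omega^{-1/2}\|\leq g_1/\eps$. Hence, as quadratic forms,
\[
(\eps\Omega)^2-g_1\eps\Omega\leq\eps^2\mc M\leq(\eps\Omega)^2+g_1\eps\Omega .
\]
Order the $\nu_m$ increasingly. The min-max principle gives $\eps\nu_m\leq p(\sigma_m)$. It also gives $\eps\nu_m\geq q(\sigma_m)$ if $\sigma_m\geq g_1$, because $\sigma^2-g_1\sigma$ increases on $[g_1,\infty)$. If $\sigma_m<g_1$, this lower bound is trivial.

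Since $g_1<\Gamma(T)$, there are $\alpha<\beta$ and $\delta>0$ with $\tau\kappa[\alpha,\beta]\geq(1+2\delta)(p(\beta)-q(\alpha))$. Let $I=[q(\alpha)/\eps,p(\beta)/\eps]$. Every $m$ with $\sigma_m\in[\alpha,\beta]$ has $\nu_m\in I$. By Lemma \ref{lem_count}, the number of these indices is at least
\[
\frac{n\kappa[\alpha,\beta]}{\pi\eps}-C\geq(1+\delta)\frac{T|I|}{2\pi}
\]
for small $\eps$. Lemma \ref{lem_crowd} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}(i)]
We prescribe the eigenvalues and the eigenvectors of $\mc M$. Moving the eigenvalues uses almost all of the gain. A small rotation of the eigenvectors then makes each of them visible at $x=1$.

\medskip\noindent\textbf{Step 1. A strict form of \eqref{Gamma}.}
Fix $\Gamma(T)<g_0<g_1<g$ and $\tau<\tau_1<1/\ell$. Write $p=p_{g_1}$ and $q=q_{g_1}$. The quantity $p_{g_0}(\beta)-q_{g_0}(\alpha)$ is at least $\tau\kappa[\alpha,\beta]$. It is also at least $\beta-\alpha$, and \eqref{linear} gives
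\[
\beta-\alpha\geq\tau_1\kappa[\alpha,\beta]+(1-\tau_1\ell)(\beta-\alpha)-C\min(1,\sqrt\beta).
\]
In addition, $q\leq q_{g_0}$ and $p(\beta)-p_{g_0}(\beta)\geq c\min(1,\sqrt\beta)$. Take a convex combination of the two lower bounds, with a small weight on the second. We obtain $\tau'>\tau$ and $c>0$ such that
\begin{equation}\label{strict}
\tau'\kappa[\alpha,\beta]+c\big(\beta-\alpha+\min(1,\sqrt\beta)\big)\leq p(\beta)-q(\alpha),\qquad0\leq\alpha\leq\beta .
\end{equation}

\medskip\noindent\textbf{Step 2. The frequencies.}
Let $\gamma=\pi\tau'/n$, so that $\gamma>2\pi/T$. Put $\nu_0=\sigma_0=0$ and
\[
\nu_m=\max\{\nu_{m-1}+\gamma,\ q(\sigma_m)/\eps\},\qquad m\geq1 .
\]
Equivalently, $\eps\nu_m=\max_{0\leq l\leq m}\{q(\sigma_l)+\eps\gamma(m-l)\}$. In particular, $\gamma m\leq\nu_m\leq\mu_m+\gamma m$, so $\nu_m\asymp\mu_m$. By Lemma \ref{lem_count},
\[
\eps\gamma(m-l)\leq\tau'\kappa[\sigma_l,\sigma_m]+C\eps(1+\sigma_m-\sigma_l).
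\]
Combine this with \eqref{strict} and $\sigma_m\geq c\eps$. For small $\eps$ and all $m\geq1$, we get
\begin{equation}\label{margin}
q(\sigma_m)\leq\eps\nu_m\leq p(\sigma_m)-c\sqrt\eps .
\end{equation}
By the definitions of $p$ and $q$, it follows that
\begin{equation}\label{shift}
|\nu_m^2-\mu_m^2|\leq g_1\mu_m/\eps .
\end{equation}

\medskip\noindent\textbf{Step 3. The eigenvectors.}
Choose an orthonormal basis $v_1,\dots,v_n$ of $\mb R^n$ with $\langle v_j,b\rangle=|b|/\sqrt n$ for all $j$. For $m=n(k-1)+j$, put $\Phi_m=\varphi_kv_j$, and call $m$ good if $k$ is good. By Lemma \ref{lem_good}, $|\mc C\Phi_m|\asymp\mu_m$ for good $m$.

We partition the indices into \emph{blocks}. Each $m$ with $\sigma_m\leq s_1$ is a block by itself. Next, for $j\geq1$, consider the indices with $s_j<\sigma_m\leq s_{j+1}$. We have $\kappa[s_j,s_{j+1}]=\pi$, so $s_{j+1}-s_j\leq C$ by \eqref{linear}. The part of $[s_j,s_{j+1}]$ where $|\Delta|\leq1/2$ consists of two intervals, and $\kappa$ increases by $\pi/6$ on each. By Lemma \ref{lem_count}, there are $n/\eps+O(1)$ indices in all, of which $n/(3\eps)+O(1)$ are good, uniformly in $j$. For small $\eps$, we can thus split them into blocks of at most four indices, each containing a good one. Within any block,
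\begin{equation}\label{block}
\mu_l\asymp\mu_m,\qquad|\mu_l-\mu_m|\leq C/\eps,\qquad|\nu_l^2-\nu_m^2|\leq C\mu_m/\eps,
\end{equation}
where the last estimate uses \eqref{shift}.

Fix $\vartheta\in(0,1)$. For a block $B$, let $x$ be the unit vector in the direction of $(\mc C\Phi_m)_{m\in B}$. Put $y_m=x_m+\frac\vartheta4\operatorname{sgn}x_m$, with $\operatorname{sgn}0=1$. Then $|y-x|\leq\vartheta/2$. So $y/|y|$ is within $\vartheta$ of $x$, and each of its entries has modulus at least $\vartheta/6$. Let $R$ be the plane rotation taking $x$ to $y/|y|$, or the identity if these vectors coincide. Then $\|R-I\|\leq\vartheta$. Define
\[
\Psi_m=\sum_{l\in B}R_{ml}\Phi_l,\qquad m\in B .
\]
These vectors form a real orthonormal basis of $H$. Since $B$ contains a good index,
\begin{equation}\label{visible}
|\mc C\Psi_m|\geq\frac\vartheta6\Big(\sum_{l\in B}|\mc C\Phi_l|^2\Big)^{1/2}\geq c\,\vartheta\,\nu_m .
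\end{equation}

\medskip\noindent\textbf{Step 4. The gain and the cost.}
Define $\mc M\Psi_m=\nu_m^2\Psi_m$ and $P=\Omega^2+A-\mc M$. The span of each block is invariant under $\mc M$ and $\Omega$. In the basis $(\Phi_m)_{m\in B}$, the matrix of $\mc M$ is $R^{\rm tr}GR$, where $G=\operatorname{diag}(\nu_m^2)$. Subtracting a scalar from $G$ does not change $R^{\rm tr}GR-G$, so
\[
\|R^{\rm tr}GR-G\|\leq2\vartheta\max_{l,m\in B}|\nu_l^2-\nu_m^2|.
\]
By \eqref{shift} and \eqref{block},
\[
\|P\Omega^{-1}\|\leq\frac{g_1+C\vartheta}{\eps}+C,
\]
with $C$ independent of $\vartheta$. Fix $\vartheta$ so that $g_1+C\vartheta<g$. For small $\eps$, the operator $F^\eps(u,v)=Pu$ is then an elastic feedback of gain at most $g/\eps$.

The numbers $\pm\nu_m$, $m\geq1$, have mutual distances at least $\gamma>2\pi/T$. By Lemma \ref{lem_IB} and \eqref{visible}, the equations \eqref{moment} have a solution with
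\[
\|f\|_{L^2}^2\leq C\sum_m\Big(|u_m^0|^2+\frac{|u_m^1|^2}{\nu_m^2}\Big)\leq C\|(u^0,u^1)\|_X^2 .
\]
The last step holds because all the $\nu_m$ and $\mu_l$ in one block are comparable.
\end{proof}

We close this section by showing that the feedback cannot be localised.

\begin{prop}\label{prop_support}
Let $T>0$, let $J\subset(0,1)$ be a nonempty open interval, and let $v\in\mb R^n$ be a unit vector. There is $c>0$ such that the following holds for small $\eps$. If $F$ is elastic and the component of $Pu$ along $v$ vanishes on $J$ for every $u\in H$, then
\[
K_\eps(T,F)\geq\frac{e^{c/\eps}}{1+\|F\|^2}.
\]
\end{prop}

\begin{proof}
By symmetry, $P(\psi v)=0$ for all $\psi\in H_0^1(J)$. Let $0<\delta\leq\min(1,\xi_*/4)$. Take the span of the Dirichlet eigenfunctions on $J$ with $\eps\omega\in[\xi_*,\xi_*+\delta]$. Let $\mc E$ be the subspace of functions whose derivative vanishes at both ends of $J$. By Lemma \ref{lem_count} and \eqref{holder}, $\dim\mc E\geq c\sqrt\delta/\eps-C$, with $c$ independent of $\delta$.

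Extend $\psi\in\mc E$ by zero. Then $\psi v\in D(\Omega^2)$ and, for small $\eps$,
\[
\|(\mc M-\xi_*^2\eps^{-2})(\psi v)\|\leq(3\xi_*\delta\eps^{-2}+\|A\|)\|\psi v\|\leq4\xi_*\delta\eps^{-2}\|\psi v\|.
\]
By the spectral theorem, at least $\dim\mc E$ of the $\nu_m$ satisfy $|\nu_m-\xi_*/\eps|\leq4\delta/\eps$. Fix $\delta$ so small that $c\sqrt\delta>8T\delta/\pi$, and apply Lemma \ref{lem_crowd}.
\end{proof}

\section{Convergence of the control and the projected state}\label{sec_hom}

The margin $c\sqrt\eps$ in \eqref{margin} lets us prescribe a growing number of low modes without increasing the gain.

\begin{proof}[Proof of Theorem \ref{thm_hom}]
Put $\gamma_0=\pi\sqrt{a^0}/n$, so that $\gamma_0>2\pi/T$, and let $\varphi_k^0=\sqrt2\sin k\pi x$. We keep the indexing $m=n(k-1)+j$.

\medskip\noindent\textbf{Step 1. The limit system.}
For a modal feedback we have $\|P_k\|\leq Ck$. The eigenfunctions of the homogenized operator are $\Psi_m^0=\varphi_k^0v_m^0$. Here the $v_m^0$ with a given $k$ form an orthonormal eigenbasis of $\pi^2k^2a^0+A-P_k$, with eigenvalues $(\nu_m^0)^2>0$. Thus
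\[
\nu_m^0=\gamma_0m+O(1),\qquad\nu_m^0\asymp m,\qquad|\mc C^0\Psi_m^0|\asymp m\,|\langle v_m^0,b\rangle|,
\]
where $\mc C^0$ is the trace $\mc C$ with $a^0$ in place of $a^\eps$.

We can choose $P_k$ so that $\nu_m^0=\gamma_0m$ and $v_m^0=v_j$, with $v_j$ as in Section \ref{sec_elastic}. Lemma \ref{lem_IB} then gives null controllability in time $T$. So a suitable $F^0$ exists, and for $n=1$ and $A=0$ this choice is $F^0=0$.

Now let $F^0$ be any feedback as in the statement. By the closed graph theorem its cost is finite. Apply \eqref{moment} to the datum $(\Psi_m^0,0)$. We get controls, bounded uniformly in $m$, whose Fourier transforms have modulus $\nu_m^0/|\mc C^0\Psi_m^0|\geq c$ at $\nu_m^0$ and vanish at every $\nu_l^0$ with $l\neq m$. These transforms are uniformly bounded and uniformly Lipschitz. Hence
\[
\inf_m|\langle v_m^0,b\rangle|>0,\qquad\inf_{l\neq m}|\nu_l^0-\nu_m^0|>0 .
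\]

\medskip\noindent\textbf{Step 2. The feedback.}
Let $m_0=n[\eps^{-1/4}]$ and $\bar\nu=\max_{m\leq m_0}\nu_m^0=O(\eps^{-1/4})$. Denote by $\hat\nu_m$ the frequencies constructed in Section \ref{sec_elastic}. For $m\leq m_0$, put
\[
\nu_m=\nu_m^0,\qquad\Psi_m=\varphi_kv_m^0 .
\]
For $m>m_0$, keep the earlier $\Psi_m$ and put $\nu_m=\max\{\hat\nu_m,\ \bar\nu+\gamma(m-m_0)\}$.

For $m>m_0$ we have $0\leq\eps(\nu_m-\hat\nu_m)\leq\eps\bar\nu=O(\eps^{3/4})$. So \eqref{margin} shows that \eqref{shift} still holds. For $m\leq m_0$, it holds because $|\nu_m^2-\mu_m^2|\leq C\eps^{-1/4}\mu_m$. The estimates $\nu_m\asymp\mu_m$, \eqref{block} and \eqref{visible} also persist; for $m\leq m_0$ we use Step 1 and Lemma \ref{lem_good}.

The numbers $\pm\nu_m$ are uniformly separated, and any interval $I$ contains at most $|I|/\min(\gamma,\gamma_0)+C$ of them. So Lemma \ref{lem_IB} applies uniformly in $\eps$, and we obtain the same bounds on the gain and the cost as before.

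\medskip\noindent\textbf{Step 3. The controls.}
Fix $k$. With a suitable choice of sign, $\varphi_k\to\varphi_k^0$ weakly in $H_0^1$ and strongly in $L^2$; see \cite{K}. The flux $a^\eps\varphi_k'$ is bounded in $H^1$, hence relatively compact in $C([0,1])$. Since $1/a^\eps\rightharpoonup1/a^0$, its limit is $a^0(\varphi_k^0)'$. So for each fixed $m$, we have $\nu_m=\nu_m^0$ for small $\eps$, together with
\[
\Psi_m\to\Psi_m^0\ \text{ in }H,\qquad\mc C\Psi_m\to\mc C^0\Psi_m^0 .
\]

For $w\in H$, the sequence $(\langle w,\Psi_m\rangle)_m$ converges entrywise to $(\langle w,\Psi_m^0\rangle)_m$. Both have norm $\|w\|$, so the convergence holds in $\ell^2$. Thus $(u_m^0)_m$ converges in $\ell^2$ to its homogenized counterpart. So does $(u_m^1/\nu_m)_m$: this is clear for $u^1\in H$, and it extends to $u^1\in V'$ by density and the uniform bound. By \eqref{visible}, the sequence
\[
y^\eps_{\pm m}=\frac{u_m^1\pm i\nu_mu_m^0}{\mc C\Psi_m}
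\]
converges in $\ell^2(\mb Z\setminus\{0\})$ to the corresponding sequence $y^0$.

Put $\nu_{-m}=-\nu_m$, and define $E_\eps:\ell^2\to L^2(0,T)$ by $E_\eps c=\sum_mc_me^{i\nu_mt}$. Define $E_0$ in the same way from the $\nu_m^0$. By Lemma \ref{lem_IB}, these operators are bounded above and below, uniformly in $\eps$. Testing on finite sequences shows that $E_\eps\to E_0$ strongly. For $h\in C_c^\infty(0,T)$ we have $|(E_\eps^*h)_m|\leq C_h/|m|$, so $E_\eps^*\to E_0^*$ strongly as well. Hence $(E_\eps^*E_\eps)^{-1}\to(E_0^*E_0)^{-1}$ strongly. Equations \eqref{moment} read $E_\eps^*f=y^\eps$, and their minimal norm solution satisfies
\[
f^\eps=E_\eps(E_\eps^*E_\eps)^{-1}y^\eps\longrightarrow E_0(E_0^*E_0)^{-1}y^0=f^0 .
\]

\medskip\noindent\textbf{Step 4. The projected state.}
By Lemma \ref{lem_count}, there are $1/(2\eps)+O(1)$ indices $k$ with $\eps\omega_k\leq s_1$. Since $D<1/2$, for small $\eps$ the $\Psi_m$ with $m\leq n[D/\eps]$ span the range of $\Pi_{[D/\eps]}$. By Lemma \ref{lem_good}, they satisfy $|\mc C\Psi_m|\leq C\nu_m$. From \eqref{ode},
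\[
u_m(t)=u_m^0\cos\nu_mt+\frac{u_m^1}{\nu_m}\sin\nu_mt-\frac{\mc C\Psi_m}{\nu_m}\int_0^t\sin\big(\nu_m(t-s)\big)f^\eps(s)\rd s .
\]
Each $u_m$ converges uniformly on $[0,T]$ to the corresponding coefficient of $u$. The set $\{\mathbf 1_{(0,t)}f^0:0\leq t\leq T\}$ is compact in $L^2(0,T)$. Therefore $E_\eps^*(\mathbf 1_{(0,t)}f^\eps)$ converges in $\ell^2$ uniformly in $t$, and the limits form a compact set. Together with Step 3, this gives
\[
\lim_{N\to\infty}\limsup_{\eps\to0}\ \sup_{0\leq t\leq T}\sum_{N<m\leq n[D/\eps]}|u_m(t)|^2=0 .
\]
Hence $\Pi_{[D/\eps]}u^\eps\to u$ in $C([0,T];H)$.
\end{proof}

\section{Lower bound for an arbitrary feedback}\label{sec_general}

For a general feedback there is no min-max principle, and the eigenvectors need not form a basis. We use a trace to show that many eigenvalues stay near the band edge. We then find a vector in their root space that is almost invisible from the boundary.

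We need two facts about compact operators \cite{S}, with eigenvalues counted by algebraic multiplicity. Weyl's inequality says that the $\ell^2$ norm of the eigenvalues is at most the Hilbert--Schmidt norm $\|\cdot\|_{\rm HS}$. Lidskii's theorem says that the trace of a trace class operator is the sum of its eigenvalues.

\begin{proof}[Proof of Theorem \ref{thm_general}]
The map $(u,v)\mapsto U=(u,\Omega^{-1}v)$ is an isometry from $X$ onto $H\times H$. It turns \eqref{sys} into $U'=\mc AU+\mc Bf$, where
\[
\mc A=\mc A_0+\mc Q,\qquad\mc A_0=\begin{pmatrix}0&\Omega\\-\Omega&0\end{pmatrix},\qquad\|\mc Q\|\leq\|F\|+C,\qquad\mc B^*z=-\mc C\Omega^{-1}z_2 .
\]
By \eqref{trace}, $|\mc B^*z|\leq C\|\mc A_0z\|$. We may assume that the cost is finite. The usual duality \cite[Section 11.2]{TW} then gives
\begin{equation}\label{obs}
\|e^{T\mc A^*}z\|\leq K_\eps(T,F)\,\|\mc B^*e^{t\mc A^*}z\|_{L^2(0,T)},\qquad z\in D(\mc A_0).
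\end{equation}
Write $\mc A^*=i(S+\xi_*/\eps)$ and $\mc A_0^*=i(S_0+\xi_*/\eps)$. The operator $S_0$ is self-adjoint, with eigenvalues $\pm\mu_m-\xi_*/\eps$.

Let $\delta_0\in(0,1]$ be a constant to be chosen, and put
\[
\delta=\delta_0/T^2,\qquad\Lambda=\delta/\eps,\qquad Z=\sqrt\delta/\eps .
\]
Assume that $\|F\|\leq\Lambda/20$. For small $\eps$ we then have $\|S-S_0\|\leq\Lambda/10$. So $S$ has compact resolvent, and its eigenvalues $\zeta_j$ satisfy $|\operatorname{Im}\zeta_j|\leq\Lambda/10$. Let $N(R)$ and $N_0(R)$ be the numbers of eigenvalues of $S$ and $S_0$ of modulus at most $R$.

\medskip\noindent\textbf{Claim I.}
There are $L\geq1$ and $c_1>0$, depending only on $a$ and $n$, such that $N(L\Lambda)\geq c_1Z$ for small $\eps$.

\smallskip\noindent\textit{Proof of the claim.}
Here all constants depend only on $a$ and $n$. For small $\eps$, Lemma \ref{lem_count} and \eqref{holder} give
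\begin{equation}\label{N0}
N_0(\Lambda)\geq cZ,\qquad N_0(r\Lambda)\leq CrZ\quad(r\geq1).
\end{equation}
For $R\geq\Lambda$, a Neumann series gives
\begin{equation}\label{neumann}
(S\pm iR)^{-1}=(S_0\pm iR)^{-1}(I+G_\pm),\qquad\|G_\pm\|\leq1/9 .
\end{equation}
Take $R=r\Lambda$ with $r\geq1$. Weyl's inequality and a dyadic summation of \eqref{N0} yield
\begin{equation}\label{Nupper}
N(R)\leq4R^2\sum_j|\zeta_j+iR|^{-2}\leq8R^2\|(S_0+iR)^{-1}\|_{\rm HS}^2\leq CrZ .
\end{equation}

Next, let $\phi(\zeta)=\Lambda^2/(\zeta^2+\Lambda^2)$, so that $\phi(S)=\Lambda^2(S+i\Lambda)^{-1}(S-i\Lambda)^{-1}$ is of trace class. We have
\[
\operatorname{tr}\phi(S_0)=\Lambda^2\|(S_0\pm i\Lambda)^{-1}\|_{\rm HS}^2\geq N_0(\Lambda)/2 .
\]
By \eqref{neumann}, the trace norm of $\phi(S)-\phi(S_0)$ is at most $(\frac29+\frac1{81})\operatorname{tr}\phi(S_0)$, which is less than $\frac14\operatorname{tr}\phi(S_0)$. Lidskii's theorem and the spectral mapping theorem now give
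\[
\sum_j|\phi(\zeta_j)|\geq|\operatorname{tr}\phi(S)|\geq cZ .
\]
Since $|\operatorname{Im}\zeta_j|\leq\Lambda/10$, we have $|\phi(\zeta_j)|\leq C\Lambda^2/(\Lambda^2+|\zeta_j|^2)$. By \eqref{Nupper} and a dyadic summation, the terms with $|\zeta_j|>L\Lambda$ contribute at most $CZ/L$. The other terms contribute at most $CN(L\Lambda)$. Taking $L$ large proves the claim.

\medskip\noindent\textbf{Claim II.}
Let $N=N(L\Lambda)$. There is a unit vector $z\in D(\mc A_0)$ such that
\[
|\mc B^*e^{itS}z|\leq C\eps^{-1}3^{-N}e^{(4L+3)\Lambda t},\qquad t\geq0 .
\]

\smallskip\noindent\textit{Proof of the claim.}
Let $\mc E$ be the sum of the root spaces of $S$ for the eigenvalues $\zeta_1,\dots,\zeta_N$ of modulus at most $L\Lambda$. It is an $S$-invariant subspace of $D(\mc A_0)$ of dimension $N$. Choose a unit vector $z\in\mc E$ with $\mc B^*S^jz=0$ for $0\leq j\leq N-2$.

The function $\mc B^*(\zeta-S)^{-1}z$ is a polynomial divided by $\chi(\zeta)=\prod_{j=1}^N(\zeta-\zeta_j)$. By the choice of $z$, it is $O(|\zeta|^{-N})$ at infinity. Hence it equals $h/\chi(\zeta)$ for a constant $h$.

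To estimate $h$, let $w=(i\Lambda-S)^{-1}z$. Then $\|w\|\leq2/\Lambda$, and
\[
|\mc B^*w|\leq C\|(S_0+\xi_*/\eps)w\|\leq C\big(1+(2\Lambda+\xi_*/\eps)\|w\|\big)\leq C/\delta .
\]
Therefore $|h|\leq C\delta^{-1}((L+1)\Lambda)^N$. On the circle $|\zeta|=(4L+3)\Lambda$ we have $|\chi(\zeta)|\geq(3(L+1)\Lambda)^N$. The claim now follows from $\Lambda/\delta=1/\eps$ and the formula
\[
\mc B^*e^{itS}z=\frac1{2\pi i}\oint_{|\zeta|=(4L+3)\Lambda}\frac{h\,e^{it\zeta}}{\chi(\zeta)}\rd\zeta .
\]

\medskip
We can now conclude. Since $\|S-S_0\|\leq\Lambda$, we have $\|e^{iTS}z\|\geq e^{-\Lambda T}$. Inserting $z$ into \eqref{obs} and using the two claims, we obtain
\[
K_\eps(T,F)\geq\frac{c\,\eps}{\sqrt T}\exp\big(c_1Z-(4L+4)\Lambda T\big)=\frac{c\,\eps}{\sqrt T}\exp\Big(\frac{c_1\sqrt{\delta_0}-(4L+4)\delta_0}{\eps T}\Big).
\]
Choose $\delta_0$ so that $(4L+4)\delta_0\leq c_1\sqrt{\delta_0}/2$. The theorem follows for small $\eps$, with $c_0=\min\{\delta_0/20,\ c_1\sqrt{\delta_0}/4\}$.
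\end{proof}

\end{document}
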